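\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

\begin{center}
  \Large\bfseries A note on the limits of insensitivity\\ in stochastic networks
\end{center}

\begin{center}
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
  Zachary (2007) proved that a processor-sharing network in partial
  balance is insensitive provided that its mean arrival rate is
  finite.  We construct networks in detailed balance, with unbounded
  state-dependent rates, which are ergodic for exponential workloads
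  but have no stationary distribution for other workloads with the
  same means.  One has two classes and fails for constant workloads.
  Another has one exponential class and four classes with a common
  workload distribution, and fails precisely when that distribution is
  concentrated on the odd multiples of a constant.  Together with a
  matching sufficient condition, these examples determine exactly
  which bounds on the arrival flux at each population size guarantee
  insensitivity.
\end{quotation}

\section{Introduction}

A stochastic network is \emph{insensitive} if the stationary
distribution of its occupancy is unchanged when exponential workloads
are replaced by others with the same means.  For processor-sharing
networks the algebraic condition behind this property is partial
balance.  Bonald and Prouti\`ere (2002, 2003) established the
connection for Cox workload distributions.  These are dense among all
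distributions, and in various models the passage to general workloads
has been justified by continuity (Barbour, 1976, Whitt, 1980).  Zachary
(2007) gave a direct proof for all workload distributions with finite
means, allowing the arrival rates, service rates and routing to depend
on the occupancy.  The additional generality is of use: Shah, Walton
and Zhong (2014), for example, apply his theorem with constant
workloads.

Besides partial balance, Zachary's theorem has one further hypothesis.
Let $\pi$ be the distribution solving the balance equations, and let
$c_k$ be the flux, under $\pi$, of arrivals which find $k$ individuals
in the network.  It is required that $\sum_k c_k<\infty$.  With
exponential workloads all that is needed is that the Markov chain of
occupancies should not explode.  One might therefore take the
hypothesis to be a technical one, and expect a network in partial
balance to be insensitive whenever its exponential version is ergodic.

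The main purpose of this paper is to show that this is false, and to
find how far the hypothesis can be weakened.  Throughout, workloads are
strictly positive and have mean one.  We show that, for a positive
sequence $(b_k)$, the bounds $c_k\le b_k$ guarantee insensitivity of
every processor-sharing network in partial balance if and only if
\[
  \sum_k \frac1{b_k}=\infty .
\]
Whenever the series converges we construct a two-class network obeying
these bounds whose occupancy, with exponential workloads, is an
irreducible, reversible and positive recurrent Markov chain.  With
constant workloads the same network, started empty, explodes almost
surely, and it has no stationary distribution of any kind.  One
consequence is that arrival rates may safely grow as the square of the
population, but not as any higher power.

A second construction shows that insensitivity can depend on the
arithmetic of the workloads.  This network has one exponential class,
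together with two permanent individuals which move within four further
classes having a common workload distribution~$\mu$.  It has the usual
product-form stationary distribution unless $\mu$ is concentrated on
the odd multiples of some constant, in which case it has none.  Thus
the usual conclusion holds for every non-atomic $\mu$, and in
particular for the Cox distributions, yet fails for arbitrarily fine
discretisations of the exponential distribution.  The rates in both
constructions are unbounded, as by Zachary's theorem they must be.

That stability may depend on more than mean workloads is known for
networks with priorities (Dai, Hasenbein and Vande Vate, 2004).  We
know of no earlier example in partial balance.  Our arguments are
modelled on the theory of electrical networks (Lyons and Peres, 2016):
the sufficient condition has the form of the recurrence criterion of
Nash-Williams (1959), and the quantity which we estimate is the
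analogue of the capacity studied for non-reversible Markov chains by
Gaudilli\`ere and Landim (2014).  In both counterexamples the residual
workloads store a momentum, which turns diffusive motion of the
occupancy into directed motion.  The same effect is produced by design
in the sampler of Diaconis, Holmes and Neal (2000).  The alternation of
even and odd steps in our second construction is the mechanism of
non-reversible parallel tempering (Syed \textit{et al}, 2022).

In Section~\ref{sec:single} we derive the identities on which
everything rests.  We do so for a single class, where the notation is
lightest and where no counterexample exists.
Section~\ref{sec:multi} carries them over to several classes and gives
the sufficient condition.  Section~\ref{sec:explosive} contains our
main results, Theorems~\ref{thm:two} and~\ref{thm:five}.

\section{Single-class networks}
\label{sec:single}

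When $n$ individuals are present, new ones arrive at rate~$\alpha(n)$,
and a total service effort~$\beta(n)$ is divided equally among those
present, where $\beta(n)>0$ if and only if $n>0$.  Workloads are
independent with distribution~$\mu$.  The state~$X(t)$ lists the
residual workloads, and its \emph{level} is the number of individuals.
Any completions which coincide are processed in turn, in a fixed order.
While the level is bounded there are only finitely many transitions in
finite time.  If the level is unbounded on a finite time interval we
say that the process \emph{explodes}, and kill it.  A probability
distribution is \emph{stationary} if the killed process preserves it.
Under such a distribution explosion has probability zero.

Let $\bar\mu$ be the distribution with density $\mu((w,\infty))$,
$w>0$.  Let $\bar\mu_n$ be the distribution of a state consisting of
$n$ independent workloads with distribution~$\bar\mu$, and put
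$\bar\mu_\pi=\sum_n\pi(n)\bar\mu_n$.  Suppose that the
distribution~$\pi$ satisfies
\begin{equation}\label{eq:db}
  \pi(k+1)\beta(k+1)=\pi(k)\alpha(k),\qquad k\ge0,
\end{equation}
and write $c_k$ for the common value.  Theorem~1 of Zachary (2007)
states that $\bar\mu_\pi$ is stationary if $\sum_kc_k<\infty$.  We
consider instead the condition
\begin{equation}\label{eq:nw}
  \sum_{k\ge L}\frac1{c_k}=\infty\qquad\text{for every $L\ge0$},
\end{equation}
in which $1/0=\infty$.

\begin{theorem}\label{thm:single}
  Suppose that the distribution~$\pi$ satisfies \eqref{eq:db}.  If
  \eqref{eq:nw} holds then $\bar\mu_\pi$ is stationary for every
  $\mu$.  If \eqref{eq:nw} fails then $\bar\mu_\pi$ is not stationary
  for exponential~$\mu$.
\end{theorem}

Fix $L\ge0$ and $K\ge L+2$, and call the levels strictly between $L$
and $K$ the \emph{interior}.  In the \emph{truncated} network arrivals
at level~$K$ are refused.  By Zachary's theorem the restriction of
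$\bar\mu_\pi$ to the levels at most $K$ is invariant for this network.
We run the truncated process under this finite measure, without
normalising it, and write $\E$ for the corresponding integral.

For $k<K$, let $J_k$ be the intensity measure, per unit time, of the
pairs $(x^-,x^+)$ of states just before and just after an arrival which
finds the level to be $k$.  It has mass~$c_k$.  After normalisation,
$x^-$ has distribution~$\bar\mu_k$ and $x^+$ is obtained by adding an
independent workload with distribution~$\mu$.  Since $\bar\mu$ has
density one at the origin, the states left behind by departures from
level $k+1$ have intensity $\pi(k+1)\beta(k+1)\bar\mu_k$.  (This is the
standard flux calculation, also used in Zachary's proof.)  Hence, by
\eqref{eq:db},
\begin{equation}\label{eq:fact}
  \parbox{0.8\textwidth}{the intensity of the states left behind by
    departures from level $k+1$ is the first marginal of $J_k$.}
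\end{equation}

Let $h=0$ on the levels at most $L$ and $h=1$ on level~$K$.  For
interior~$x$, let $h(x)$ be the probability of reaching level~$K$
before level~$L$.  Write $h^\pm=h(x^\pm)$ and $\Delta=h^+-h^-$, and
define
\[
  I=I(L,K)=\int\Delta\,dJ_L .
\]
This is the rate of crossings from level~$L$ to level~$K$.  As
$K\to\infty$ it decreases to a limit, which we denote by $I(L)$.

\begin{lemma}\label{lem:id}
  Let $g$ be a bounded function which vanishes outside the interior
  and has a bounded derivative~$\dot g$ along the motion between
  transitions.  Then
  \begin{equation}\label{eq:test}
    \E\Bigl[\sum_{0<t\le1}\bigl(g(X(t))-g(X(t-))\bigr)h(X(t))
    +\int_0^1\dot g(X(t))h(X(t))\,dt\Bigr]=0 .
  \end{equation}
  Further,
  \begin{gather}
    \int\Delta\,dJ_k=I,\qquad L\le k<K,\label{eq:current}\\
    \sum_{k=L}^{K-1}\int\Delta^2\,dJ_k\le2I.\label{eq:energy}
  \end{gather}
\end{lemma}

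\begin{proof}
  Let $Z(t)$ indicate the event that there is a first time, at or
  after $t$, at which the process is outside the interior, and that
  the level is then $K$.  The process~$Z$ changes only on entry to the
  interior, and at such a time $g(X(t-))=0$.  So the increment of
  $g(X(t))Z(t)$ over $[0,1]$ is the expression bracketed in
  \eqref{eq:test}, with $Z(t)$ in place of $h(X(t))$.  By stationarity
  it has mean zero.  The strong Markov property lets us replace $Z(t)$
  by $h(X(t))$, and this gives \eqref{eq:test}.

  Take $g$ to be the indicator of an interior level~$k$.  By
  \eqref{eq:fact}, the transitions between levels $k-1$ and $k$
  contribute $\int\Delta\,dJ_{k-1}$ to \eqref{eq:test}, and those
  between levels $k$ and $k+1$ contribute $-\int\Delta\,dJ_k$.  This
  proves \eqref{eq:current}.

  The increment of $h(X(t))^2$ over $[0,1]$ also has mean zero.  On
  each sojourn in the interior, including the jump which ends it,
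  $h(X(t))$ is a bounded martingale, continuous between transitions.
  These sojourns therefore contribute at least the mean sum of its
  squared jumps.  Counting arrivals only, this is at least
  $\sum_{L<k<K}\int\Delta^2\,dJ_k$.  The only other changes occur on
  entry to the interior.  Entries from level~$L$ contribute
  $\int\Delta^2\,dJ_L$.  By \eqref{eq:fact} and \eqref{eq:current},
  entries from level~$K$ contribute
  $\int((1-\Delta)^2-1)\,dJ_{K-1}\ge-2I$.  Adding the three terms
  gives \eqref{eq:energy}.
\end{proof}

An \emph{excursion} from level~$L$ is a path of the untruncated process
started at $x^+$, taken according to the measure~$J_L$, and stopped on
return to level~$L$ or on explosion.

\begin{lemma}\label{lem:crit}
  \textup{(a)} If $I(L)=0$ for all large $L$, then $\bar\mu_\pi$ is
  stationary.

  \textup{(b)} Integrated over excursions from level~$L$, the time
  spent with occupancy~$n$ is at most $\pi(n)$, and the number of
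  transitions between two given occupancies is at most the
  corresponding flux under~$\pi$.  Almost every excursion has finite
  duration, and those which explode have measure~$I(L)$.
\end{lemma}

\begin{proof}
  (a) The original and truncated processes agree until they reach
  level~$K$.  Under $\bar\mu_\pi$, the probability that the level is
  at least $K$ at some time in $[0,t]$ is therefore at most
  $\pi(\text{level}>L)+tI(L,K)$.  This is made arbitrarily small by
  choosing first $L$ and then $K$.  So there is no explosion, and the
  invariance for the truncated process passes to the limit in total
  variation.

  (b) In the truncated process consider the excursions which begin in
  $[0,t]$, each stopped on reaching level~$K$ or after a time~$s$.
  They occupy disjoint parts of $[0,t+s]$.  Hence $t$ times the
  integral of the time which such a stopped excursion spends with
  occupancy~$n$ is at most $(t+s)\pi(n)$.  Let $t$, $s$ and $K$ tend
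  to infinity in turn.  Transitions are counted in the same way.
  Summing over $n$ shows that the duration is integrable.  The
  excursions which reach every level above $L$ have measure $I(L)$,
  and so, up to a null set, these are the ones which explode.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
  By \eqref{eq:current} and the Cauchy--Schwarz inequality,
  $I^2\le c_k\int\Delta^2\,dJ_k$ for $L\le k<K$.  So \eqref{eq:energy}
  gives
  \begin{equation}\label{eq:cap}
    I(L,K)\le2\Bigl(\sum_{k=L}^{K-1}\frac1{c_k}\Bigr)^{-1}.
  \end{equation}
  Under \eqref{eq:nw}, Lemma~\ref{lem:crit}(a) now applies.  If the
  series in \eqref{eq:nw} converges for some $L$, then $\pi(L)>0$,
  while $L$ is a transient state of the birth--death process obtained
  from exponential workloads.  Hence $\pi$ is not stationary for that
  process.
\end{proof}

\section{Multi-class networks}
\label{sec:multi}

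Now let there be classes $1,\dots,N$, with workload distributions
$\mu^1,\dots,\mu^N$.  The occupancy is a vector $\vec n\in\Zp^N$, and
the level is $|\vec n|=\sum_in_i$.  The individuals in class~$i$ share
equally a service effort $\phi_i(\vec n)=\sum_{j=0}^N\phi_{ij}(\vec n)$,
which is positive if and only if $n_i>0$.  One which completes its
workload moves to class~$j$, where it takes a new independent workload,
with probability $\phi_{ij}(\vec n)/\phi_i(\vec n)$.  Here $j=i$ is
allowed, and $j=0$ denotes departure.  External arrivals join class~$j$
at rate $\phi_{0j}(\vec n)$, and $\phi_{00}=0$.  This is the model of
Zachary (2007, Section~3).  Under $\bar\mu_{\vec n}$ the occupancy is
$\vec n$ and the residual workloads are independent, with distribution
$\bar\mu^i$ in class~$i$.  Again we put
$\bar\mu_\pi=\sum_{\vec n}\pi(\vec n)\bar\mu_{\vec n}$.

Let $\vec e_1,\dots,\vec e_N$ be the unit vectors and let
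$\vec e_0=\vec 0$.  Define the \emph{fluxes}
\begin{equation}\label{eq:flux}
  c_{ij}(\vec m)=\pi(\vec m+\vec e_i)\,\phi_{ij}(\vec m+\vec e_i),
  \qquad \vec m\in\Zp^N,\quad 0\le i,j\le N,
\end{equation}
so that $\vec m$ counts the individuals other than the one which moves.
The \emph{partial balance} equations are
\begin{equation}\label{eq:pb}
  \sum_{j=0}^Nc_{ij}(\vec m)=\sum_{j=0}^Nc_{ji}(\vec m),
  \qquad \vec m\in\Zp^N,\quad 0\le i\le N.
\end{equation}
They hold in particular under \emph{detailed balance}, that is, when
$c_{ij}=c_{ji}$ for all $i$ and $j$.  The arrival flux at level~$k$ is
\[
  c_k=\sum_{|\vec m|=k}\ \sum_{j=1}^Nc_{0j}(\vec m).
\]
Theorem~2 of Zachary (2007) states that $\bar\mu_\pi$ is stationary if
\eqref{eq:pb} holds and $\sum_kc_k<\infty$.

\begin{theorem}\label{thm:multi}
  Suppose that the distribution~$\pi$ satisfies \eqref{eq:pb}.  Then
  Lemmas~\ref{lem:id} and~\ref{lem:crit} remain true.  If also
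  \eqref{eq:nw} holds, then $\bar\mu_\pi$ is stationary for all
  $\mu^1,\dots,\mu^N$.
\end{theorem}

\begin{proof}
  Refuse arrivals at level~$K$ and restrict $\pi$ to the levels at
  most $K$.  This leaves $c_{ij}(\vec m)$ unchanged for $|\vec m|<K$,
  and replaces it by zero otherwise.  So \eqref{eq:pb} persists, and
  Zachary's theorem applies to the truncated network.  By the same
  flux calculation as before, transitions from $\vec m+\vec e_i$ to
  $\vec m+\vec e_j$ have intensity $c_{ij}(\vec m)$.  At such a
  transition the workloads of the other individuals have distribution
  $\bar\mu_{\vec m}$, and any new workload is independent of them.
  The case $i=0$ of \eqref{eq:pb} now gives \eqref{eq:fact}.  The
  proofs of the two lemmas and of \eqref{eq:cap} used no other
  property special to a single class, and the theorem follows.
\end{proof}

\begin{rem}\label{rem:time}
  We may specify a network by choosing fluxes and weights
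  $\pi(\vec n)$, and reading the rates from \eqref{eq:flux}.  The
  rates at occupancies of weight zero are arbitrary, since under
  \eqref{eq:pb} these are never entered from the support of $\pi$.  If
  the fluxes are fixed, altering a positive weight $\pi(\vec n)$
  multiplies all the rates at $\vec n$ by one constant.  This is a
  change of time scale, and does not affect $h$, $J_k$ or $I(L,K)$.
  Lemma~\ref{lem:id} concerns only finitely many levels, and so holds
  for arbitrary weights.  Lemma~\ref{lem:crit}(b) requires only that
  the weights have a finite sum.
\end{rem}

\section{Explosive networks}
\label{sec:explosive}

In the two theorems of this section $(b_k)_{k\ge0}$ is any sequence of
positive numbers such that
\begin{equation}\label{eq:b}
  \sum_{k\ge0}\frac1{b_k}<\infty .
\end{equation}
The first shows that the condition of Theorem~\ref{thm:multi} is sharp
even among networks whose exponential version is ergodic.  By
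Theorem~\ref{thm:single}, the single-class model contains no such
example.

\begin{theorem}\label{thm:two}
  There are fluxes for a two-class network, in detailed balance, with
  $c_{01}$ and $c_{02}$ everywhere positive and with $c_k\le b_k$ for
  all $k$, such that the following hold for every strictly positive
  distribution~$\pi$ on $\Zp^2$.

  \textup{(a)} With exponential workloads, the occupancy is an
  irreducible, non-explosive, positive recurrent Markov chain with
  stationary distribution~$\pi$.

  \textup{(b)} With all workloads equal to one, the network started
  empty explodes almost surely, and it has no stationary distribution.
\end{theorem}

\begin{proof}
  We first build a network whose occupancies form a single path,
  crossing each level from one side to the other.  We then add weak
  links to make every occupancy accessible.

  \emph{The path.}  Put $\gamma_k=\frac12\min(b_k,(k+1)^{3/2})$, so
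  that
  \begin{equation}\label{eq:gamma}
    \sum_{k\ge0}\frac1{\gamma_k}<\infty,\qquad
    \sum_{k\ge1}\frac{\gamma_k}{k^3}<\infty,\qquad
    \gamma_{k-1}<k^2\quad(k\ge1).
  \end{equation}
  At level $k\ge1$, let the \emph{front} class~$f$ be class~$1$ if $k$
  is odd and class~$2$ if $k$ is even.  Call the other the \emph{rear}
  class~$r$.  With $f$ and $r$ so determined by $k$, define, for
  $|\vec m|=k-1$,
  \begin{alignat*}{2}
    &c_{12}(\vec m)=c_{21}(\vec m)=k^2 &\qquad&\text{if $m_f\ge1$},\\
    &c_{0f}(\vec m)=c_{f0}(\vec m)=\gamma_{k-1},\quad
    c_{ff}(\vec m)=k^2-\gamma_{k-1} &&\text{if $m_f=0$},
  \end{alignat*}
  and let all other fluxes vanish.  Write $[k,l]$ for the occupancy at
  level~$k$ with $l$ individuals in the front class.  The occupancies
  accessible from the empty one form the path
  \[
    [0,0],\ [1,1],\ [2,1],\ [2,2],\ [3,1],\ [3,2],\ [3,3],\ \dots,
  \]
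  and for the present we restrict $\pi$ to this path.  At an
  occupancy~$\vec n$ of level~$k$ on the path, each non-empty class
  receives effort $k^2/\pi(\vec n)$.

  \emph{Constant workloads on the path.}  Let all workloads equal one,
  so that $\bar\mu^1$ and $\bar\mu^2$ are uniform on $(0,1)$.  Summing
  over the residual workloads~$w$ in each class, define
  \[
    M=\sum_{\text{front}}\bigl(w-\tfrac12\bigr)
    -\sum_{\text{rear}}\bigl(w-\tfrac12\bigr).
  \]
  A transfer between the classes replaces a workload $0$ in one sum by
  a workload $1$ in the other, and so leaves $M$ unchanged.  Service
  also leaves $M$ unchanged, since the two classes receive equal
  effort.  The exception is at $\vec n=[k,k]$, where the rear class is
  empty and $M$ decreases at rate $k^2/\pi(\vec n)$.  The quantity~$M$
  is the momentum mentioned in the Introduction.

  Take $L=0$, and write $\av{\cdot}{k}$ for the mean under
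  $J_k/\gamma_k$.  Under this distribution $x^-$ consists of $k$
  independent uniform workloads.  They belong to the front class of
  level~$k$, which is the rear class of level $k+1$.  Let $U$ be the
  sum of $w-\frac12$ over these workloads, so that
  $\av{U^2}{k}=k/12$.  Put $\theta_k=\int U\Delta\,dJ_k$, and note
  that $\theta_0=0$.

  For $1\le k<K$, apply \eqref{eq:test} to the function equal to $M$
  on level~$k$ and to zero elsewhere.  The contributions are as
  follows:
  \begin{center}
    \renewcommand{\arraystretch}{1.25}
    \begin{tabular}{ll}
      arrivals from level $k-1$
      & $\gamma_{k-1}\av{(\frac12-U)h^+}{k-1}$\\
      departures to level $k-1$
      & $\gamma_{k-1}\av{(\frac12+U)h^-}{k-1}$\\
      transitions from $f$ to $f$ at $[k,1]$
      & $(k^2-\gamma_{k-1})\av{h^+}{k-1}$\\
      transitions to and from level $k+1$
      & $-\theta_k$\\
      service at $[k,k]$
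      & $-k^2\av{h^-}{k}$.
    \end{tabular}
  \end{center}
  Their sum is zero.  Using \eqref{eq:current}, we obtain
  \[
    k^2\bigl(\av{h^+}{k-1}-\av{h^-}{k}\bigr)
    =\tfrac12I+\theta_{k-1}+\theta_k .
  \]
  Also $\av{h^+}{k}-\av{h^-}{k}=I/\gamma_k$, while $\av{h^-}{0}=0$ and
  $\av{h^+}{K-1}=1$.  Summing these differences gives
  \begin{align}
    1&=\sum_{k=0}^{K-1}\frac{I}{\gamma_k}
       -\sum_{k=1}^{K-1}\frac{\frac12I+\theta_{k-1}+\theta_k}{k^2}
       \le I\sum_{k\ge0}\frac1{\gamma_k}
       +2\sum_{k=1}^{K-1}\frac{|\theta_k|}{k^2}\nonumber\\
     &\le I\sum_{k\ge0}\frac1{\gamma_k}
       +2\Bigl(2I\sum_{k\ge1}\frac{\gamma_k}{12k^3}\Bigr)^{1/2}.
       \label{eq:lower}
  \end{align}
  The last step uses $\theta_k^2\le(k\gamma_k/12)\int\Delta^2\,dJ_k$,
  the Cauchy--Schwarz inequality and \eqref{eq:energy}.  By
  \eqref{eq:gamma} and \eqref{eq:lower}, $I\ge I_*$ for some $I_*>0$
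  which depends on neither $K$ nor $\pi$.  By
  Lemma~\ref{lem:crit}(b), a busy period explodes with probability at
  least $I_*/\gamma_0$.

  \emph{The weak links.}  Choose $\eta_k>0$, $k\ge1$, such that
  \[
    (2k-1)\eta_k\le\gamma_{k-1},\qquad
    2\sum_{k\ge1}(2k-1)\eta_k<I_* .
  \]
  For $|\vec m|=k-1$, modify the fluxes as follows.  If $m_f\ge1$,
  reduce $c_{12}(\vec m)$ and $c_{21}(\vec m)$ by $\eta_k$, and set
  $c_{0i}(\vec m)=c_{i0}(\vec m)=\eta_k$ for $i=1,2$.  If $m_f=0$, set
  $c_{0r}(\vec m)=c_{r0}(\vec m)=\eta_k$.  These are the fluxes of the
  theorem, and we now use $\pi$ on the whole of $\Zp^2$.  They are in
  detailed balance, $c_{01}$ and $c_{02}$ are positive, and
  \[
    c_{k-1}=\gamma_{k-1}+(2k-1)\eta_k\le b_{k-1}.
  \]

  On the path the service efforts are unchanged.  The modification
  adds new arrivals, and turns each transfer at level~$k$ into a
  departure with probability $\eta_k/k^2$.  Start both networks with
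  one new individual in class~$1$, and couple them until the first of
  these new events.  Apply Lemma~\ref{lem:crit}(b) to the path
  network.  The probability of a new event during its busy period is
  at most $2\sum_k(2k-1)\eta_k/\gamma_0$, which is less than
  $I_*/\gamma_0$.  Hence a busy period of the modified network
  explodes with positive probability.

  By Lemma~\ref{lem:crit}(b) for the modified network, each busy
  period ends in finite time, by emptying or by explosion.  Successive
  busy periods are independent, so the network started empty explodes
  almost surely.  From any state there is a positive probability that
  every individual departs on completing its present workload, before
  any arrival occurs.  Explosion therefore has positive probability
  from every state, and no distribution is stationary.  This proves
  (b).

  \emph{Exponential workloads.}  The occupancy is now an irreducible
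  reversible chain whose conductances are the fluxes.  Given $L\ge1$
  and $K\ge L+2$, put $R=\sum_{L<k<K}(k-1)/k^2$.  Let $\psi=1$ on the
  levels at most $L$, and $\psi=0$ on the levels at least $K$.  For
  $L<k<K$, let $\psi$ fall by $1/(k^2R)$ across each of the $k-1$
  edges of the path within level~$k$, and put $\psi[k,0]=\psi[k,1]$.
  Across the edges of the path which join different levels, let $\psi$
  be constant.  The Dirichlet energy of $\psi$ is then at most
  \[
    \frac1R+\sum_{k>L}(2k-1)\eta_k .
  \]
  This is made arbitrarily small by choosing first $L$ and then $K$.
  By the Dirichlet principle (Lyons and Peres, 2016, Chapter~2) the
  jump chain is recurrent.  The chain is therefore non-explosive, and
  it is positive recurrent because the reversible measure~$\pi$ is
  finite.  This proves (a).
\end{proof}

\begin{rem}
  By Remark~\ref{rem:time} we may instead choose non-summable weights
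  so large that all rates are at most one.  The resulting network
  cannot explode.  It is null recurrent with exponential workloads,
  whereas with constant workloads it empties only finitely often.
\end{rem}

The failure is not confined to constant workloads.  Call a
distribution~$\mu$ \emph{odd} if it is concentrated on
$\{d,3d,5d,\dots\}$ for some $d>0$.  Equivalently,
$\int e^{\ii\omega w}\mu(dw)=-1$ for some $\omega>0$.

\begin{theorem}\label{thm:five}
  There is a five-class network, in detailed balance with respect to a
  distribution~$\pi$ and with $c_k\le b_k$ for all $k$, which has the
  following property.  Restrict the occupancy to the support of $\pi$.
  Let the workloads have a common distribution~$\mu$ in classes $1$ to
  $4$, and be exponential in class~$5$.

  \textup{(a)} If $\mu$ is odd, then the network explodes with
  positive probability from every state, and has no stationary
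  distribution.

  \textup{(b)} If $\mu$ is not odd, then $\bar\mu_\pi$ is stationary.
\end{theorem}

\begin{proof}
  \emph{The network.}  There are two permanent individuals.  The
  first, $A$, is always in class $1$ or $2$, and the second, $B$, is
  always in class $3$ or $4$.  At level $k\ge2$ the other $k-2$
  individuals are in class~$5$.  Say that $A$ is \emph{active} at even
  levels and that $B$ is active at odd levels.  The occupancies, which
  we call \emph{sites}, form a path
  \[
    (2,0),\ (2,1),\ (3,0),\ (3,1),\ (4,0),\ \dots,
  \]
  in which the first coordinate is the level.  At $(2,0)$ the two
  individuals are in classes $1$ and $3$.  The step from $(k,0)$ to
  $(k,1)$ moves the active individual to its other class.  We call it
  a \emph{forward flip}, call its reverse a \emph{backward flip}, and
  give each flux~$1$.  The step from $(k,1)$ to $(k+1,0)$ is an
  arrival to class~$5$, and it and its reverse have flux~$b_k$.  We
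  call these last two sites the $k$th \emph{pair}.

  The model requires every non-empty class to be served.  So at each
  site of level~$k$ we give the class of the inactive individual a
  flux~$2^{-k}$ to itself.  We also give class~$5$, when it is
  non-empty, a flux~$1$ to itself.  Let $\pi$ be any strictly positive
  distribution on the sites.  Then detailed balance holds, with
  $c_0=c_1=0$ and $c_k=b_k$ for $k\ge2$.

  Since class~$5$ is exponential, the site and the residual workloads
  of $A$ and $B$ together form a Markov process, which we call the
  \emph{reduced} process.  For the same reason, under $J_k/b_k$ the
  states $x^-$ and $x^+$ have the distributions $\bar\mu_{\vec n}$
  belonging to the sites $(k,1)$ and $(k+1,0)$ respectively.  We now
  write $\av{\cdot}{k}$ for the mean under $J_k/b_k$.

  \emph{Explosion for odd $\mu$.}  Choose $\omega>0$ such that
  $e^{\ii\omega w}=-1$ for $\mu$-almost every $w$.  Let $y$ and $z$ be
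  the residual workloads of the active and inactive individuals.  At
  the site $\vec n=(k,l)$ put
  \[
    G=(-1)^l\sin\omega(y-z),\qquad \chi=\cos\omega(y-z).
  \]
  A flip changes the sign of both factors of $G$.  So does a change of
  level, since it exchanges $y$ and $z$.  Thus $G$ is unchanged by
  both kinds of transition.  Between transitions,
  \[
    \pi(\vec n)\,\dot G=-(-1)^l\,\omega(1-2^{-k})\chi .
  \]

  Let $L\ge2$, and apply \eqref{eq:test} to the function equal to $G$
  in the interior and to zero elsewhere.  Transitions into and out of
  the interior contribute $\int G\Delta\,dJ_L-\int G\Delta\,dJ_{K-1}$.
  This has modulus at most $2I$, since $\Delta\ge0$ in both integrals.
  The completions of the inactive individual and the terms in $2^{-k}$
  above together contribute at most
  $2\sum_{k>L}(2+\omega)2^{-k}=(4+2\omega)2^{-L}$ in modulus.  The
  remaining contribution is
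  \[
    \omega\sum_{k=L+1}^{K-1}\bigl(\av{\chi h^-}{k}-\av{\chi h^+}{k-1}\bigr)
    =\omega\av{\chi}{K-1}-\omega\sum_{k=L}^{K-1}\av{\chi\Delta}{k}.
  \]
  Here $y$ and $z$ are independent with distribution~$\bar\mu$.  Since
  $\int e^{\ii\omega w}\bar\mu(dw)=-2/(\ii\omega)$, we have
  $\av{\chi}{K-1}=4/\omega^2$.  Also
  $\av{|\Delta|}{k}\le(b_k^{-1}\int\Delta^2\,dJ_k)^{1/2}$.  So, by
  \eqref{eq:energy} and the Cauchy--Schwarz inequality,
  \[
    \frac4\omega\le2I+\omega\Bigl(2I\sum_{k}\frac1{b_k}\Bigr)^{1/2}
    +(4+2\omega)2^{-L}.
  \]
  By \eqref{eq:b} it follows that $I(L)>0$ for large $L$.  By
  Lemma~\ref{lem:crit}(b), explosion has positive probability from the
  site $(L+1,0)$ when the residual workloads there have distribution
  $\bar\mu_{\vec n}$.

  \emph{Explosion from every state.}  Let $\mathcal N$ be the set of
  reduced states from which explosion has probability zero.  This set
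  is absorbing.  Let $w_*\le\infty$ be the supremum of the support of
  $\mu$, so that $\bar\mu\times\bar\mu$ is equivalent to Lebesgue
  measure on $Q=(0,w_*)^2$.

  Suppose that explosion has probability zero from some state.  With
  positive probability all the workloads present in that state are
  completed, after which we may pass to the reduced process.  So
  $\mathcal N$ contains a state, in some pair, with both residual
  workloads in $(0,w_*]$.  The velocities of the vector of workloads
  of $A$ and $B$ at the two sites of a pair are linearly independent,
  and the process switches between these sites at positive rates.
  Varying the time of one switch and the time of observation shows
  that, at some site of a pair, $\mathcal N$ has positive measure in
  $Q$.

  On finite time intervals the law of a truncated process is
  absolutely continuous with respect to that of the original process.
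  So $\mathcal N$ is absorbing for each truncated process.  By
  stationarity, its indicator then has almost surely the same value at
  any two fixed times.  Consider paths with no transition, and paths
  with a single arrival.  They show that the indicator agrees almost
  everywhere on $Q$ at the two sites of a pair, and that its
  distributional derivative vanishes along both velocities.  It is
  therefore almost everywhere constant on each pair.  Flips connect
  consecutive pairs, so all these constants are equal, and hence equal
  to one.  This contradicts the explosion from $(L+1,0)$, and proves
  (a).

  \emph{Reduction of \textup{(b)} to two renewal processes.}  Fix
  $L\ge2$.  By Lemma~\ref{lem:crit}(a) it is enough to prove that
  $I(L)=0$.  By Remark~\ref{rem:time} we may for this purpose give
  every site weight one.  The active individual is then served at
  rate~$1$ and the inactive one at rate~$2^{-k}$, while the process
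  switches within the $k$th pair at rate~$b_k$ in each direction.

  Apply \eqref{eq:test} to the indicator of an interior site $(k,0)$,
  and use \eqref{eq:current}.  With $Z$ as in the proof of
  Lemma~\ref{lem:id}, we find that the sum of $\pm Z(t)$ over the
  flips at level~$k$ has mean $I$ per unit time, the sign being
  positive for forward flips.  Fix $T>0$, and let $S$ be the sum of
  $\pm Z(t)$ over all interior flips in $(0,T]$.  Let $\E_K$ denote
  expectation for the normalised stationary truncated process, whose
  initial site is uniform among $2(K-1)$ possibilities.  Then
  \begin{equation}\label{eq:S}
    (K-L-1)\,T\,I(L,K)=2(K-1)\,\E_KS .
  \end{equation}

  The initial and subsequent workloads of $A$ and $B$ define two
  independent stationary renewal processes of rate one.  Let $\nu$ be
  their total number of points in $[0,T]$.  Its distribution does not
  depend on $K$, and has mean $2T$.  There are at most $\nu$ flips in
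  $[0,T]$, so $|S|\le\nu$, and the level stays within $\nu+1$ of its
  initial value.  We note three facts about the interval $[0,T]$ as
  $K\to\infty$.

  First, with probability tending to one the process stays in the
  interior, so that $Z$ is constant.  Its lowest level also tends to
  infinity in probability.

  Second, the mean number of completions by an inactive individual is
  at most $T\sum_k2^{-k}/(K-1)$, which tends to zero.

  Third, the service received by each of $A$ and $B$ up to time~$t$
  converges to $t/2$, uniformly in probability.  To see this, let
  $\varepsilon(t)=\pm1$ according as the level is even or odd, and let
  $b(t)$ be the switching rate of the current pair.  Until the process
  leaves the interior,
  \[
    \int_0^t\varepsilon(s)\,ds+\int_0^t\frac{d\varepsilon(s)}{2b(s-)}
  \]
  is a martingale with predictable quadratic variation
  $\int_0^tds/b(s)$.  The rate $b(s)$ is constant between flips, so
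  the second integral has modulus at most $(\nu+1)/\min_sb(s)$.  By
  \eqref{eq:b} we have $b_k\to\infty$.  Doob's inequality, applied
  after stopping when $b(s)$ falls below a large constant, now shows
  that $\int_0^t\varepsilon(s)\,ds\to0$ uniformly in probability.  The
  third fact follows, since the service rate of the inactive
  individual also tends to zero.

  Almost surely the renewal processes have no common point and no
  point at $T/2$.  So, with probability tending to one, the flips in
  $[0,T]$ correspond, in order, to their points in $[0,T/2]$.  Two
  successive flips have the same direction exactly when they are made
  by different individuals.  Let $\xi$ and $\zeta$ be the independent
  stationary processes with values $\pm1$ which change sign at the
  points of the respective renewal processes, their initial signs
  being independent and fair.  Put
  \[
    D(\tau)=\frac12\int_0^\tau(\xi\,d\zeta-\zeta\,d\xi).
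  \]
  The jumps of $D$ are $\pm1$ and obey the same rule as the flips.
  Hence, with probability tending to one, $|S|\le|D(T/2)|$.  Since
  always $|S|\le\nu$, letting $K\to\infty$ in \eqref{eq:S} gives
  \begin{equation}\label{eq:D}
    I(L)\le\frac2T\,\E|D(T/2)|\qquad\text{for all $T>0$},
  \end{equation}
  where $\E$ now refers to the two renewal processes.

  \emph{Completion of \textup{(b)}.}  Let
  $\rho(t)=\E\,\zeta(0)\zeta(t)$, and let $F$ and $\bar F$ be the
  Laplace transforms of $\mu$ and $\bar\mu$.  Summing over the
  successive changes of sign of $\zeta$ gives
  \[
    \int_0^\infty e^{-st}\rho(t)\,dt
    =\frac1s\Bigl(1-\frac{2\bar F(s)}{1+F(s)}\Bigr),
    \qquad\operatorname{Re}s>0 .
  \]
  The mass at $\omega$ of the spectral measure of $\rho$ is obtained
  by putting $s=\delta+\ii\omega$, multiplying by $\delta$ and letting
  $\delta\downarrow0$.  At $\omega=0$ it vanishes because
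  $F(0)=\bar F(0)=1$.  At $\omega\ne0$ it vanishes because $\mu$ is
  not odd, so that $F(\ii\omega)\ne-1$.  The spectral measure thus has
  no atoms, and Wiener's theorem gives
  $\int_0^\tau|\rho(t)|\,dt=o(\tau)$ as $\tau\to\infty$.

  For $\delta>0$ put $\xi_\delta(t)=\delta^{-1}\int_t^{t+\delta}\xi(s)\,ds$.
  Then $\E|\xi(t)-\xi_\delta(t)|\le2\delta$ and
  $|\xi_\delta'|\le2/\delta$.  Integration by parts shows that
  $D(\tau)$ differs from $\int_0^\tau\xi\,d\zeta$ by at most one.  The
  variation of $\zeta$ on $[0,\tau]$ has mean $2\tau$.  So, by
  independence and a second integration by parts,
  \begin{align*}
    \E|D(\tau)|
    &\le3+4\delta\tau+\E\Bigl|\int_0^\tau\xi_\delta'(t)\zeta(t)\,dt\Bigr|\\
    &\le3+4\delta\tau+\frac2\delta
      \Bigl(\int_0^\tau\!\!\int_0^\tau|\rho(t-s)|\,ds\,dt\Bigr)^{1/2}
      =4\delta\tau+o(\tau).
  \end{align*}
  As $\delta$ is arbitrary, \eqref{eq:D} gives $I(L)=0$, and (b) is
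  proved.
\end{proof}

\begin{example}
  \emph{Discrete workloads.}  In the network of
  Theorem~\ref{thm:five}, $\bar\mu_\pi$ is stationary if $\mu$ is
  uniform on $\{\frac23,\frac43\}$.  If $\mu$ is uniform on
  $\{\frac12,\frac32\}$ there is no stationary distribution.  More
  generally, take any workload distribution, round it to the nearest
  odd multiple of $d$, and rescale it to have mean one.  The result is
  odd, and converges to the original distribution as $d\to0$.  So, for
  this one network, the distributions~$\mu$ which give the product
  form and those which give no equilibrium are both dense.
\end{example}

\begin{example}
  \emph{Growth of the arrival rates.}  Let $(\lambda_k)$ be a positive
  sequence.  Consider the networks which are in partial balance with
  respect to some distribution~$\pi$, and whose total external arrival
  rate at level~$k$ is at most $\lambda_k$.  We claim that all of them
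  are insensitive if and only if $\sum_k\lambda_k^{-1/2}=\infty$.

  Let $p_k$ be the probability of level~$k$ under $\pi$, so that
  $c_k\le\lambda_kp_k$.  If the series in \eqref{eq:nw} converges for
  some $L$, then
  \[
    \sum_{k\ge L}\lambda_k^{-1/2}
    \le\sum_{k\ge L}\Bigl(\frac{p_k}{c_k}\Bigr)^{1/2}
    \le\Bigl(\sum_{k\ge L}\frac1{c_k}\Bigr)^{1/2}<\infty .
  \]
  So Theorem~\ref{thm:multi} applies whenever
  $\sum_k\lambda_k^{-1/2}=\infty$.

  Conversely, suppose that $a=\sum_k\lambda_k^{-1/2}$ is finite.  Take
  the fluxes of Theorem~\ref{thm:two} with $b_k=\lambda_k^{1/2}/a$.
  Let $\pi$ give level~$k$ the probability $p_k=\lambda_k^{-1/2}/a$,
  divided among its occupancies in proportion to their arrival fluxes.
  The total arrival rate at level~$k$ is then $c_k/p_k\le\lambda_k$.
  This network is ergodic with exponential workloads and explodes with
  constant ones.  In particular, arrival rates of order $|\vec n|^2$
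  always give insensitivity under partial balance, and the
  exponent~$2$ cannot be increased.
\end{example}

\begin{thebibliography}{99}\small

\bibitem{Bar} Barbour, A.~D. (1976).  Networks of queues and the method
  of stages.  \textit{Adv.\ Appl.\ Probab.} \textbf{8}, 584--591.

\bibitem{BP02} Bonald, T. and Prouti\`ere, A. (2002).  Insensitivity in
  processor-sharing networks.  \textit{Performance Evaluation}
  \textbf{49}, 193--209.

\bibitem{BP03} Bonald, T. and Prouti\`ere, A. (2003).  Insensitive
  bandwidth sharing in data networks.  \textit{Queueing Systems}
  \textbf{44}, 69--100.

\bibitem{DHV} Dai, J.~G., Hasenbein, J.~J. and Vande Vate, J.~H.
  (2004).  Stability and instability of a two-station queueing network.
  \textit{Ann.\ Appl.\ Probab.} \textbf{14}, 326--377.

\bibitem{DHN} Diaconis, P., Holmes, S. and Neal, R.~M. (2000).
  Analysis of a nonreversible Markov chain sampler.
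  \textit{Ann.\ Appl.\ Probab.} \textbf{10}, 726--752.

\bibitem{GL} Gaudilli\`ere, A. and Landim, C. (2014).  A Dirichlet
  principle for non reversible Markov chains and some recurrence
  theorems.  \textit{Probab.\ Theory Related Fields} \textbf{158},
  55--89.

\bibitem{LP} Lyons, R. and Peres, Y. (2016).  \textit{Probability on
    Trees and Networks.}  Cambridge University Press.

\bibitem{NW} Nash-Williams, C.~St.~J.~A. (1959).  Random walk and
  electric currents in networks.  \textit{Proc.\ Cambridge Philos.\
    Soc.} \textbf{55}, 181--194.

\bibitem{SWZ} Shah, D., Walton, N.~S. and Zhong, Y. (2014).  Optimal
  queue-size scaling in switched networks.
  \textit{Ann.\ Appl.\ Probab.} \textbf{24}, 2207--2245.

\bibitem{Sy} Syed, S., Bouchard-C\^ot\'e, A., Deligiannidis, G. and
  Doucet, A. (2022).  Non-reversible parallel tempering: a scalable
  highly parallel MCMC scheme.  \textit{J.~R.\ Stat.\ Soc.\ Ser.~B}
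  \textbf{84}, 321--350.

\bibitem{Wh} Whitt, W. (1980).  Continuity of generalized semi-Markov
  processes.  \textit{Math.\ Oper.\ Res.} \textbf{5}, 494--501.

\bibitem{Za} Zachary, S. (2007).  A note on insensitivity in stochastic
  networks.  \textit{J.\ Appl.\ Probab.} \textbf{44}, 238--248.
  arXiv:math/0611526.

\end{thebibliography}

\end{document}
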